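# Polynomial Inapproximability of the Asymmetric Dynamic Traveling Salesman Problem with Returns and Persistent Arc Costs

Claude

*Autonomous unpublished manuscript*

We study the dynamic traveling salesman problem (TSP) of Toriello, Haskell and Poremba in a variant they left open: cities may be revisited, and the random costs of the arcs leaving a city are revealed on the first visit and never change. Costs may be asymmetric. For every $\varepsilon>0$, we show that approximating the optimal expected cost of an $n$-city instance within a factor $n^{1/2-\varepsilon}$ is PSPACE-hard. This holds even when costs are mutually independent, polynomially bounded integers and each city has at most one random outgoing arc. Unless PSPACE equals the polynomial hierarchy, no policy or cost-to-go lower bound computed by a polynomial-size circuit attains this factor on all instances. We also prove unconditionally that the a posteriori bound can fall short of the optimum by a factor $\Omega(\sqrt n/\log^2 n)$. If each arc's cost varies by a factor of at most $\Gamma$, its worst-case gap lies between $\Omega(\Gamma/\log\Gamma)$ and $\Gamma$.

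*Subject classifications:* traveling salesman problem; stochastic vehicle routing; approximate dynamic programming; computational complexity.

## 1. Introduction

A driver often learns the condition of a road only on reaching it. Toriello et al. (2014) modeled this with a traveling salesman problem (TSP) in which the costs of the arcs leaving a city are random and are observed on arrival. They bounded the optimal expected cost by approximate linear programming (ALP), and also by the *a posteriori* bound, the expected cost of a salesman who knows all costs in advance. Both bounds were close to their best policy at low variability and far from it at high variability. They asked for a theoretical analysis of the a posteriori bound, for better ALP bases, and for bounds with guarantees under high variability.

Their main model forbids returns to visited cities. Without further assumptions it contains the Hamiltonian cycle problem, so no general guarantee can be expected. Their appendix proposes allowing returns, which removes this obstacle. With returns, the deterministic problem has a constant-factor approximation for arbitrary nonnegative costs (Svensson et al. 2020).

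We consider the first of their two models with returns, in which a cost keeps its first observed value. We call such costs *persistent*. They describe closures and other conditions that outlast the tour.

One might expect this model to be easy to approximate. The salesman has to visit every city, so even a clairvoyant salesman must go everywhere that information is found. In undirected networks this intuition is correct: a constant factor is attainable without any prior knowledge of the network (Baligacs et al. 2026).

We show that it fails in directed networks, even with known and independent distributions. The main tool is a network we call the *ladder*. Its cities can be covered cheaply in one direction, but the information needed to do so can only be gathered in the other.

### 1.1. Our Contribution

All results concern asymmetric, persistent costs with returns allowed.

*Section 3.* We show that the a posteriori bound can be too small by a factor $\Omega(\sqrt n/\log^2n)$. In terms of the variability $\Gamma$, we determine its worst-case gap up to a factor $O(\log\Gamma)$. Up to this factor, the guarantee is no better than that of replacing every cost by its smallest possible value.

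*Section 4.* We prove that approximating the optimal expected cost within $n^{1/2-\varepsilon}$ is PSPACE-hard. The benchmark here is the optimal policy, not the clairvoyant salesman.

*Section 5.* Assuming PSPACE differs from the polynomial hierarchy, we extend this limit to all ALP solutions and policies computed by polynomial-size circuits. They may be tailored to the instance with unlimited computation, and they may solve deterministic TSPs exactly.

A simple policy achieves the factor $n+1$. We do not close the gap between the exponents $1/2$ and $1$.

### 1.2. Literature Review

The shortest path version of our model is the stochastic Canadian traveler problem (Papadimitriou and Yannakakis 1991), or shortest path problem with recourse (Polychronopoulos and Tsitsiklis 1996). Fried et al. (2013) proved that solving it exactly is PSPACE-complete with independent arcs. They noted that their small gaps leave approximation open. To our knowledge, no superconstant inapproximability factor was known for the TSP version.

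Even a large gap for paths does not transfer directly to tours. The cost of visiting all the auxiliary cities of a reduction can exceed the gap that the reduction creates. The ladder resolves this difficulty.

Without a distribution, the problem is online exploration of a directed graph. Foerster and Wattenhofer (2016) showed that the competitive ratio is $\Theta(n)$, even for randomized algorithms; see Deng and Papadimitriou (1999) for the version in which all arcs must be traversed. These lower bounds let the adversary coordinate the arcs of different cities, which independence forbids. Polynomial gaps also occur in the asymmetric a priori TSP (Christalla et al. 2025), where the customers are random and the gap concerns fixed tours.

Toriello et al. adapted the a posteriori bound from Secomandi and Margot (2009). It is the perfect information relaxation without penalties (Brown et al. 2010).

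Our reduction starts from a theorem of Condon et al. (1997) on stochastic satisfiability, which Papadimitriou et al. (2021) used to obtain constant-factor hardness for online matching. Encoding an assignment by a choice of paths is common in reductions, including that of Fried et al. Amplifying a probability gap by repetition and counting is also standard.

Section 2 states the model, and Sections 3–5 prove the results above. Section 6 lists open questions.

## 2. Problem Formulation and Preliminaries

The cities are $N=\{1,\dots,n\}$ and a depot $0$. Each city $i$ has a random vector $C_i=(C_{ij}:j\ne i)$ of positive outgoing costs with finite support. These vectors are mutually independent and are drawn once.

The salesman starts at $0$ and observes $C_i$ when he is first at $i$. He may move to any other city, visited or not, and pays $C_{ij}$ each time he traverses $(i,j)$. He must visit all cities and finish at $0$. A policy chooses each move from the history so far, and $y^*$ denotes the minimum expected cost of a policy.

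We call an instance *simple* if all costs are integers in $[1,(n+1)^3]$ and each city has at most one random outgoing arc, which takes two values with rational probabilities. All instances we construct are simple.

A state $(i,U,c)$ consists of the current city, the set of unvisited cities, and the cost vectors observed so far. The Bellman inequalities are

$$
\begin{aligned}
y(i,U,c)&\le c_{ij}+y(j,U,c), && j\notin U\cup\{i\},\\
y(i,U,c)&\le c_{ij}+\mathsf E\big[y(j,U\setminus j,(c,C_j))\big], && j\in U,\\
y(0,\varnothing,c)&\le 0.
\end{aligned}\tag{1}
$$

Summing along an optimal policy shows that every solution satisfies $\mathsf E[y(0,N,C_0)]\le y^*$. An ALP maximizes this lower bound over the span of a chosen basis.

For a full realization $c$, let $z(c)$ be the cost of a cheapest closed walk through all cities. The a posteriori bound is
$$\bar z:=\mathsf E[z(C)].$$
Let $\underline c_{ij}$ and $\hat c_{ij}$ be the smallest and largest possible values of $C_{ij}$, and let $\Gamma:=\max_{i\ne j}\hat c_{ij}/\underline c_{ij}$. We record the elementary guarantees for comparison. The factor $n+1$ is the usual greedy bound in graph exploration.

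**Proposition 1.** *We have $z(\underline c)\le\bar z\le y^*\le\Gamma z(\underline c)$. Moreover, a polynomial-time policy has expected cost at most $(n+1)\bar z$.*

*Proof.* The function $z$ is nondecreasing, and every policy produces a closed walk through all cities. This gives the first two inequalities. Following an optimal walk for $\underline c$ gives the third.

For the last claim, repeatedly take a cheapest path to the set of unvisited cities, and finally a cheapest path to the depot. Only arcs with visited tails matter in computing these paths, and their costs are known. There are $n+1$ paths, each of cost at most $z(C)$. □

## 3. The A Posteriori Bound

### 3.1. The Ladder

Fix integers $J\ge2$ and $\lambda\ge1$, and set

$$q:=\frac1{2J\lambda},\qquad k:=2J\lambda^2,\qquad g:=2J^2\lambda.$$

Then

$$kq=\lambda,\qquad J/q=g,\qquad kJ^2q=g/2. \tag{2}$$

Fix also costs $T\ge 2$, $B\ge T$ and $M\ge\max\{B,JT\}$.

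The ladder has *hubs* $h_1,\dots,h_{J+1}$ and *doors* $d_{ij}$ for $1\le i\le k$ and $1\le j\le J$. Door $d_{ij}$ lies in *lane* $i$ and on *level* $j$. We call $h_{J+1}$ the *top*. The arcs are as follows.

| Arc | Cost |
|---|---|
| $(0,h_1)$ and all $(h_j,d_{ij})$ | $1$ |
| from the top to every other city | $1$ |
| *lane arcs* $(d_{ij},d_{i,j-1})$, $j\ge2$ | $1$ |
| *tolls* $(d_{i1},0)$ | $T$ |
| *exits* $(d_{ij},h_{j+1})$ | $1$ (*open*) with probability $q$, otherwise $B$ (*closed*) |

The exits are independent. In §4 we add a further set of cities, the *annex*. We may then specify costs for arcs from the depot to the annex, within the annex, and from the annex to $h_1$ or the top. Every unspecified arc costs $M$.

When $\lambda$ is large enough, every level is likely to have an open exit. A clairvoyant salesman then climbs to the top and descends one lane at a time, paying $k$ tolls. An uninformed salesman must try about $1/q$ doors on each level to find an exit. Most lanes contain no open exit, so a wrong try usually costs $T$. He therefore pays on the order of $J/q=g$ tolls. The next lemma makes this precise for arbitrary policies.

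A level is *resolved* once the salesman has visited one of its doors whose exit is open. Let $\tau$ be the time of his first move from the annex to the top, or the end of the tour if there is no such move. Let $\rho$ be the number of levels resolved by time $\tau$.

**Lemma 1.** *The total cost $Q$ of any policy satisfies*

$$\mathsf E[Q]\ \ge\ \frac{gT}{2}\left(\frac{\mathsf E[\rho]}{J}-\frac12\right).$$

*Proof.* Assume $\mathsf E[Q]<\infty$. A *probe* is a first visit to a door, made before $\tau$, whose level was unresolved just before the visit. Let $P$ be the number of probes.

Whether a door is probed is determined before its exit is observed, so it is independent of that exit. Also, $\rho$ is the number of probed doors with open exits. Hence
$$\mathsf E[\rho]=q\,\mathsf E[P]. \tag{3}$$

Call a lane *barren* if all its exits are closed. A lane fails to be barren with probability at most $Jq$. By (2), the expected number of doors outside barren lanes is at most $kJ\cdot Jq=g/2$. We show that at most $2Q/T$ probes occur in barren lanes.

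Define a potential $\Psi$. When the salesman is at $h_j$ or $d_{ij}$, it is the number of unresolved levels among $1,\dots,j-1$. At the depot and in the annex it is $0$. Before time $\tau$, it changes as follows.

- An open exit leaves $\Psi$ unchanged, because its level is already resolved.
- A closed exit raises $\Psi$ by at most $1$ and costs at least $T$.
- An unspecified arc raises $\Psi$ by at most $J$ and costs at least $JT$.
- No other arc raises $\Psi$. This includes arcs leaving the top, where $\Psi$ counts all unresolved levels.

The total increase before $\tau$ is thus at most $Q/T$. Since $\Psi$ starts at $0$ and is nonnegative, it decreases at most $Q/T$ times before $\tau$.

A *descent* is a maximal sequence of consecutively visited doors joined by lane arcs. A descent in a barren lane is followed by a toll, a closed exit or an unspecified arc. Each costs at least $T$, so there are at most $Q/T$ such descents.

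Consider a probe of $d_{ij}$ in a barren lane. Either it begins a descent, or the salesman arrives from $d_{i,j+1}$. In the second case the move decreases $\Psi$, because level $j$ was unresolved. This proves the bound $2Q/T$.

Combining these estimates with (2) and (3),
$$\frac gJ\,\mathsf E[\rho]=\mathsf E[P]\le\frac{2\,\mathsf E[Q]}{T}+\frac g2. \qquad\square$$

### 3.2. The Worst-Case Gap

**Theorem 1.** *For every integer $J\ge2$, there is a simple instance with $\Gamma=J$ and $n=\Theta(J^2\log^2J)$ such that*

$$\frac{y^*}{\bar z}\ \ge\ \frac{\Gamma}{38\lceil3\ln\Gamma\rceil}\ =\ \Omega\!\left(\frac{\sqrt n}{\log^2n}\right).$$

*Proof.* Take the ladder with no annex and with
$$\lambda=\lceil3\ln J\rceil,\qquad T=B=J,\qquad M=J^2.$$
It is simple, with $\Gamma=J$ and $n=kJ+J+1$. A given level has no open exit with probability $(1-q)^k\le e^{-\lambda}\le J^{-3}$.

Every tour visits all doors, so it resolves every level that has an open exit. Thus $\mathsf E[\rho]\ge7J/8$, and Lemma 1 gives
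$$y^*\ge\tfrac3{16}\,gT=\tfrac38J^3\lambda.$$

Suppose every level has an open exit. A clairvoyant salesman reaches the top from the depot at cost $2J+1$, visiting all hubs on the way. He then visits one entire lane and pays its toll, at a further cost of $2J$. Doing this for every lane costs at most $5Jk$.

The remaining event has probability at most $J^{-2}$, and any Hamiltonian cycle costs at most $(n+1)J^2$. Therefore
$$\bar z\le5Jk+n+1\le7Jk=14J^2\lambda^2.$$
It follows that $y^*/\bar z\ge3J/(112\lambda)\ge J/(38\lambda)$. □

By Proposition 1, $y^*/\bar z\le\Gamma$ on every instance. The dependence on $\Gamma$ is therefore optimal up to the logarithm.

## 4. Hardness of Approximation

Theorem 1 leaves open whether some other tractable bound does better. We now show that the problem itself is hard to approximate.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. Given a simple instance and a positive integer $K$, it is PSPACE-hard under polynomial-time Turing reductions to distinguish*

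$$y^*\le K\qquad\text{from}\qquad y^*\ge n^{1/2-\varepsilon}K.$$

The annex will be a second route to the top, which can be crossed reliably only if a given formula has high value. A salesman who crosses it explores the ladder from above for $k$ tolls. Once he knows the ladder's exits, he can visit all remaining annex cities without another toll. If the formula has low value, both routes to the top cost on the order of $g$ tolls.

### 4.1. Stochastic Satisfiability

Let $\varphi$ be a formula in conjunctive normal form with $m\ge 1$ nonempty clauses and variables $x_1,\dots,x_\nu$. Each variable is labeled *existential* or *random*, and the variables are assigned in order. A player chooses each existential variable knowing the earlier values. Each random variable is set by a fair coin. Let $\operatorname{val}(\varphi)$ be the maximum expected number of satisfied clauses.

We use the following theorem of Condon et al. (1997): *there is a constant $\kappa\in(0,1)$ such that approximating $\operatorname{val}(\varphi)$ within ratio $\kappa$ is PSPACE-hard.*

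For $\theta\in\{0,\dots,m\}$, call $(\varphi,\theta)$ a *yes-instance* if $\operatorname{val}(\varphi)\ge\theta$, and a *no-instance* if $\operatorname{val}(\varphi)\le\theta-1$.

Distinguishing the two is PSPACE-hard under Turing reductions. Indeed, the largest $\theta$ accepted by a distinguishing procedure is within $1$ of $\operatorname{val}(\varphi)$. Repeating every clause $r$ times reduces this error to $1/r$. Since $\operatorname{val}(\varphi)\ge1/2$, this gives any constant relative accuracy.

If all variables are existential and $\theta=m$, the problem is ordinary satisfiability. Our reduction therefore gives NP-hardness without the cited theorem.

### 4.2. Tests and Blocks

In the annex, an *open* arc costs $1$ and a *closed* arc costs $M$. Set
$$\delta:=\frac1{8m\nu},\qquad\eta:=\frac{\delta}{4m}.$$

A *test* has the following cities:

- $s_1,\dots,s_{\nu+1}$ and a final city $f$;
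- one city for each clause;
- *literals* $\ell_{i0},\ell_{i1}$ for each variable $x_i$;
- *gates* $u_{i0},u_{i1}$ for each existential $x_i$, and one gate $u_{i0}$ for each random $x_i$.

It also has two distinct destinations outside the test, WIN and LOSE. The following arcs are open independently with the stated probabilities.

| Arc | Probability |
|---|---|
| $(s_i,u_{i\beta})$ for each gate | $1$ |
| $(u_{i\beta},\ell_{i\beta})$ for each gate | $1-\delta$ |
| *coin* $(s_i,\ell_{i1})$ for each random $x_i$ | $1/2$ |
| from $\ell_{i\beta}$ to $s_{i+1}$ and to each clause satisfied by $x_i=\beta$ | $1$ |
| from each clause to $s_1$ | $1$ |
| from $s_{\nu+1}$ to $s_1$ and to $f$ | $1$ |
| from each clause to WIN | $\eta$ |
| from $f$ to WIN | $1/2$ |
| from each city of the test to LOSE | $1$ |

A *play* starts at $s_1$ with no previous observation of the test, and uses only open arcs from this table. It may be abandoned at any time. It is won if it reaches WIN. Let $p^*$ be the maximum probability of winning.

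Each clause offers a small chance of winning. Each gate carries a risk larger than all these chances together, so it does not pay to visit both literals of a variable.

**Lemma 2.** *Let $\nu'$ be the number of existential variables, and let $\alpha:=\frac12(1-\delta)^{\nu'}(1-\delta/2)^{\nu-\nu'}$. Then*

$$\left|p^*-\alpha-\frac\eta2\operatorname{val}(\varphi)\right|\le\frac\eta8.$$

*Proof.* Let $\omega$ list the states of the coins, with an open coin representing the value $1$. Let $Z_0=Z_0(\omega)$ be $\nu'$ plus the number of closed coins, and let $A_0:=\frac12(1-\delta)^{Z_0}$. Then

$$\mathsf E[A_0]=\alpha,\qquad \frac14\le\frac{1-\delta\nu}{2}\le A_0\le\frac12,\qquad \eta m\le\delta A_0. \tag{4}$$

*Lower bound.* Walk from $s_1$ to $s_{\nu+1}$, using each open coin and choosing existential literals by an optimal strategy for $\varphi$. This requires $Z_0$ gates. Let $X=X(\omega)$ be the number of clauses this strategy satisfies.

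If all these gates are passed, return to $s_1$ and visit the $X$ clauses by retracing the known path. Then go to $f$. Take an open arc to WIN as soon as one is seen, and go to LOSE if stuck. Given $\omega$, the probability of winning is

$$
\begin{aligned}
A_0\big(2-(1-\eta)^X\big)&\ge A_0\big(1+\eta X-\eta^2m^2/2\big)\\
&\ge A_0+\frac{\eta X}2-\frac{\eta\delta\nu m}2-\frac{\eta^2m^2}4\\
&\ge A_0+\frac{\eta X}2-\frac\eta8 .
\end{aligned}
$$

Now average over $\omega$.

*Upper bound.* It suffices to consider a deterministic strategy. Its *nominal run* for $\omega$ is its play when the coins are $\omega$, all gate arcs $(u_{i\beta},\ell_{i\beta})$ are open, and all arcs to WIN are closed. The actual play follows the nominal run until it first sees a closed gate arc or an open arc to WIN. In the first case it cannot win.

The nominal run defines a strategy for $\varphi$. Give an existential $x_i$ the value of the first of its gates that the run visits, or $0$ if it visits neither. The run cannot reach $s_{i+1}$ before visiting one of these gates, so this value depends only on earlier coins. If $X=X(\omega)$ now denotes the number of clauses satisfied by this assignment, then $\mathsf E[X]\le\operatorname{val}(\varphi)$.

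Fix $\omega$. If the nominal run does not visit $f$, the probability of winning is at most $\eta m\le A_0$.

Otherwise $f$ is the last city of the test that it visits. Suppose it visits $Z$ distinct gates and $Y$ distinct clauses, and put $A:=\frac12(1-\delta)^Z$. The probability of winning is at most

$$1-(1-\eta)^Y+(1-\eta)^YA\ \le\ A+(1-A)\eta Y. \tag{5}$$

To reach $f$, the run must visit a gate of every existential variable and of every random variable with a closed coin. Hence $Z\ge Z_0$.

If $Z>Z_0$, then (5) is at most $(1-\delta)A_0+\eta m\le A_0$, by (4).

If $Z=Z_0$, the run visits exactly one literal of each variable, namely the one in the assignment above. Thus $Y\le X$, and (5) is at most
$$A_0+\frac{1+\delta\nu}{2}\,\eta X\le A_0+\frac{\eta X}2+\frac\eta{16}.$$
This last bound holds in every case. Averaging over $\omega$ completes the proof. □

Put $p_0:=\alpha+\eta(2\theta-1)/4$ and $\gamma:=\eta/8$. By Lemma 2,

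$$p^*\ge p_0+\gamma\ \text{ for yes-instances},\qquad p^*\le p_0-\gamma\ \text{ for no-instances}. \tag{6}$$

We amplify this gap by letting the salesman's position record the number of tests he has won. Let $R:=\lambda/\gamma^2$, which is an integer.

A *block* consists of independent tests indexed by $(r,w)$, for $0\le w\le r<R$, and cities $e_0,\dots,e_R$.

- For $r<R-1$, the WIN and LOSE destinations of test $(r,w)$ are the cities $s_1$ of tests $(r+1,w+1)$ and $(r+1,w)$, respectively.
- For $r=R-1$, they are $e_{w+1}$ and $e_w$.
- Each $e_w$ with $w\ge p_0R$ has an open arc to a designated city outside the block, its *successor*.
- Every city of the block has an open arc to $h_1$.

The block's *entrance* is the city $s_1$ of test $(0,0)$. An *attempt* begins at the entrance, and ends when the salesman leaves the block or uses an arc of cost $M$. It *succeeds* if it ends with an open arc to the successor.

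**Lemma 3.** *Consider an attempt on a block none of whose cities has been visited before. For a yes-instance, some strategy succeeds with probability at least $1-e^{-2\lambda}$. For a no-instance, every strategy succeeds with probability at most $e^{-2\lambda}$.*

*Proof.* An attempt plays at most one test for each $r$. It enters that test at $s_1$, having observed nothing in it. Given the past, it wins the test with probability at most $p^*$. Its number of wins is therefore stochastically dominated by a binomial variable with parameters $R$ and $p^*$. This distribution is attained by playing each test optimally and moving to LOSE whenever the test is not won.

An attempt that completes $R$ plays with $w$ wins arrives at $e_w$. Both claims now follow from (6) and the inequality of Hoeffding (1963), which bounds the relevant tail by $e^{-2\gamma^2R}=e^{-2\lambda}$. □

### 4.3. The Reduction

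*Proof of Theorem 2.* Given $(\varphi,\theta)$, set
$$a:=\lceil5/\varepsilon\rceil,\qquad \lambda:=\max\{m,\nu,\lambda_0\},\qquad J:=\lambda^a,$$
where $\lambda_0$ is a sufficiently large constant depending only on $\varepsilon$.

Build the ladder with these parameters. Its annex consists of $g$ independent blocks in series. The depot has a unit-cost arc to the first entrance. The successor of each block is the entrance of the next, and the successor of the last block is the top. This determines $n$. Set
$$T:=(n+1)^2,\qquad B=M:=gT,\qquad K:=2kT.$$

Since $J\le g\le n$, the conditions of §3.1 hold and the instance is simple. We have $R=O(\lambda^7)$, and a test has $O(\lambda)$ cities. A block therefore has $O(\lambda^{15})$ cities, and

$$n=O(\lambda^{2a+16}). \tag{7}$$

The construction takes polynomial time. Since $g$, $J$ and $n$ are polynomial in $\lambda$, we may choose $\lambda_0$ so that

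$$\big(ge^{-2\lambda}+Je^{-\lambda}\big)(n+1)\,g\le\tfrac14. \tag{8}$$

*Yes-instances.* Consider the following policy.

1. Cross the blocks in order, using the strategy of Lemma 3, and arrive at the top.
2. For each lane $i$, move from the top to $d_{iJ}$, descend the whole lane and pay its toll. Return to the top along the route found in step 1.
3. All exits are now known. Move to $h_1$ and climb to the top through open exits, visiting every hub.
4. For each unvisited annex city $v$, move from the top to $v$, then to $h_1$, and climb again.
5. Move from the top to the depot.

If an attempt in step 1 fails, or step 2 shows that some level has no open exit, finish by visiting the remaining cities directly. This happens with probability at most $ge^{-2\lambda}+Je^{-\lambda}$ and costs at most $(n+1)M$. By (8), it adds at most $T$ to the expected cost.

The five steps use at most $k$ tolls and otherwise only unit-cost arcs. Divide the walk at first visits into at most $n+1$ legs. Each leg is determined by the information available at its start, so the salesman can erase its cycles in advance. Each leg then has at most $n$ arcs, and the unit-cost arcs contribute at most $n(n+1)\le T$. Hence
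$$y^*\le(k+2)T\le K.$$

*No-instances.* Let $Q$ be the cost of an optimal policy. Let $\tau'$ be the first time the salesman uses an arc of cost $M$ or reaches the top. He must visit the top, so $\tau'$ is finite, and $\tau'\le\tau$. Exactly one of the following events occurs at $\tau'$:

- $E_1$: he uses an arc of cost $M$;
- $E_2$: he reaches the top by an open arc from the last block;
- $E_3$: he reaches the top by an open exit.

On $E_1$ we have $Q\ge gT$.

Before $\tau'$, a block can be entered only at its entrance. The first attempt on it therefore meets the hypothesis of Lemma 3. Let $F$ be the event that the first attempt on some block begins before $\tau'$ and succeeds. Then $\mathsf P(F)\le ge^{-2\lambda}\le1/4$.

On $E_2\setminus F$, the salesman enters all $g$ blocks in order, and his first attempt on each ends with a move to $h_1$. To return to the annex before $\tau'$ he must pass through the depot, which requires a toll. He pays this toll after first entering the block and before first reaching its successor. The $g$ tolls are therefore distinct, and again $Q\ge gT$. Markov's inequality gives

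$$\mathsf P(E_1)+\mathsf P(E_2)\le\frac14+\frac{y^*}{gT}. \tag{9}$$

On $E_3$, fix a level $j$ and consider the first move into the set of cities $h_{j'}$ and $d_{ij'}$ with $j'>j$. It occurs by time $\tau'$, costs less than $M$, and does not come from the annex. It must therefore be an open exit of level $j$. Thus $\rho=J$ on $E_3$, and Lemma 1 gives

$$\mathsf P(E_3)\le\frac{\mathsf E[\rho]}J\le\frac12+\frac{2y^*}{gT}. \tag{10}$$

Adding (9) and (10) yields $y^*\ge gT/12$. Consequently,
$$\frac{y^*}K\ge\frac g{24k}=\frac{\lambda^{a-1}}{24}.$$

By (7) and $2\varepsilon a\ge10$,
$$n^{1/2-\varepsilon}=O\big(\lambda^{(a+8)(1-2\varepsilon)}\big)=O(\lambda^{a-2}).$$
For large enough $\lambda_0$, it follows that $y^*\ge n^{1/2-\varepsilon}K$. □

## 5. Consequences for Bounds and Policies

NP-hardness alone would say little about practical routing methods, since many of them solve integer programs as subroutines or rely on long offline training. PSPACE-hardness covers these methods too.

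Below, PH denotes the polynomial hierarchy. Circuits take a state $(i,U,c)$ as input and may contain gates that decide satisfiability. Their size is measured against the length of the instance. They may depend arbitrarily on the instance, and no algorithm for finding them is required.

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$ and let $r:=n^{1/2-\varepsilon}$. Each of the following statements implies $\mathrm{PSPACE}=\mathrm{PH}$.*

(i) *Some randomized polynomial-time algorithm with an NP oracle outputs, for every simple instance, a number in $[y^*/r,\,y^*]$ with probability at least $2/3$.*

(ii) *Every simple instance has a rational solution $y$ of (1), computed by a circuit of polynomial size, with $\mathsf E[y(0,N,C_0)]\ge y^*/r$.*

(iii) *Every simple instance has a deterministic policy, computed by a circuit of polynomial size, with expected cost at most $ry^*$.*

*Proof.* By Theorem 2 with $\varepsilon/2$, it is PSPACE-hard to distinguish the *low* case $y^*\le K$ from the *high* case $y^*\ge3rK$. It suffices to separate these cases by a language in PH.

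The argument of Lautemann (1983) relativizes. It shows that two cases distinguished with bounded error in randomized polynomial time with an NP oracle are separated by a language in PH. This remains true if the test is preceded by an existential choice of polynomial length.

Under (i), compare the output with $K$.

Under (ii), the high case holds exactly when some circuit of the allowed size satisfies (1) and has objective value greater than $K$. Each expectation in (1) has at most two terms, so each constraint can be checked in polynomial time with an NP oracle. Quantifying over circuits and then over constraints gives a condition in PH.

Under (iii), guess the circuit and simulate it. If it gives an invalid move or has not finished after $(n+1)^2$ moves, complete the tour directly. This always defines a policy whose cost is polynomially bounded. It does not alter a circuit of finite expected cost, since such a circuit never repeats a state.

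In the low case, some guess has expected cost at most $rK$. In the high case, every guess has expected cost at least $3rK$. Polynomially many simulations distinguish these with bounded error. □

Part (i) covers sampled information relaxations, with or without penalties, whose inner problems are integer programs of polynomial size. Part (ii) covers ALPs with polynomially many efficiently computable basis functions and weights of polynomial length. Part (iii) covers the price-directed policies of such ALPs, as well as policies that re-solve a deterministic TSP at every step.

## 6. Conclusions

Allowing returns makes the deterministic asymmetric TSP approximable within a constant factor. With persistent random costs, one independent two-valued arc per city already makes it PSPACE-hard to approximate within $n^{1/2-\varepsilon}$. In this model, large worst-case gaps under high variability are unavoidable for the a posteriori bound. Unless PSPACE equals PH, they are also unavoidable for every compact ALP basis and every compact policy.

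The main open question is the correct exponent. We suspect that some polynomial-time policy is always within $\sqrt n$ times a polylogarithmic factor of the a posteriori bound, which would make both theorems essentially tight in $n$. We have not proved any sublinear guarantee for general instances.

Our instances are strongly asymmetric, and their realized costs violate the triangle inequality. The proofs also use persistence in an essential way. They make no claim about metric realizations or about the variant in which costs are resampled on every visit.

## References

Baligacs J, Coester C, Zbysiński M (2026) Constant-competitive online graph exploration. Preprint, arXiv:2612.00170.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58(4):785–801.

Christalla M, Puhlmann L, Traub V (2025) Approximating asymmetric a priori TSP beyond the adaptivity gap. Preprint, arXiv:2510.17595.

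Condon A, Feigenbaum J, Lund C, Shor P (1997) Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26(2):369–400.

Deng X, Papadimitriou CH (1999) Exploring an unknown graph. *J. Graph Theory* 32(3):265–297.

Foerster K-T, Wattenhofer R (2016) Lower and upper competitive bounds for online directed graph exploration. *Theoret. Comput. Sci.* 655:15–29.

Fried D, Shimony SE, Benbassat A, Wenner C (2013) Complexity of Canadian traveler problem variants. *Theoret. Comput. Sci.* 487:1–16.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Lautemann C (1983) BPP and the polynomial hierarchy. *Inform. Processing Lett.* 17(4):215–217.

Papadimitriou CH, Pollner T, Saberi A, Wajc D (2021) Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Proc. 22nd ACM Conf. Econom. Comput.*

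Papadimitriou CH, Yannakakis M (1991) Shortest paths without a map. *Theoret. Comput. Sci.* 84:127–150.

Polychronopoulos GH, Tsitsiklis JN (1996) Stochastic shortest path problems with recourse. *Networks* 27:133–143.

Secomandi N, Margot F (2009) Reoptimization approaches for the vehicle-routing problem with stochastic demands. *Oper. Res.* 57(1):214–230.

Svensson O, Tarnawski J, Végh LA (2020) A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM* 67(6), Article 37.

Toriello A, Haskell WB, Poremba M (2014) A dynamic traveling salesman problem with stochastic arc costs. *Oper. Res.* 62(5):1107–1125.
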